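# The Cost in Program Length of Eliminating Vacillation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Sharma proved that a learner which vacillates among nearly minimal size programs for a function can be replaced by one which converges to a single nearly minimal size program. We ask how much longer that program must be, and we determine the factor exactly. Suppose the given learner has at most $b$ final programs, each with at most $a\ge 1$ anomalies, and the convergent learner may have $a'\ge a$ anomalies. The optimal factor is $1+1/\lfloor a'/a\rfloor$ if $a'<ab$, and $1$ otherwise. In particular, with one anomaly and two final programs, convergence can double the length of the answer. It follows that, when final programs must be within a constant number of bits of minimal length, each additional final program increases learning power. This hierarchy collapses exactly when anomalies are forbidden or any finite number of them is allowed.

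CR Classification Number: I.2.6 (Learning – Induction).

## 1 Introduction

Let $N$ be the set of natural numbers and let $f:N\to N$ be computable. A *learning machine* reads $f(0),f(1),\ldots$ and conjectures programs as it goes. It $\mathbf{Ex}^a$-*identifies* $f$ if its conjectures converge to one program which computes $f$ with at most $a$ errors, or *anomalies* (Gold (1967), Case and Smith (1983)). It $\mathbf{Fex}^a_b$-*identifies* $f$ if it eventually vacillates among at most $b$ such programs, called its *final* programs. A bound of $*$ means "finitely many."

Vacillation does not enlarge the classes of functions that can be learned (Barzdin and Podnieks (1973), Case and Smith (1983)). One may also require, following Freivalds (1975) and Chen (1982), that final programs be *nearly minimal*, that is, of size within some computable function of the minimal size. Case, Jain and Sharma (1995, Theorem 48) showed that vacillation adds no power under this requirement either.[^1]

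Their theorem replaces one computable size bound by another. If the vacillating machine's final programs have length at most $\ell$, the proof begins by naming an arbitrary set of such programs, which takes about $2^{\ell+1}$ bits. It is natural to ask how much growth is really necessary. *How much longer must a learner's answer become if the learner is made to settle on one answer?*

We measure length in an optimal programming system, or *Kolmogorov numbering* (Schnorr (1974)). Earlier work treats minimal identification in such systems (Freivalds and Jain (1997)) and size bounds more generous than computable ones (Ambainis, Case, Jain and Suraj (2004)). We know of none which estimates the cost of convergence.

Write $\mathbf{Mfex}^a_b[h]$ for $\mathbf{Fex}^a_b$-identification with final programs of length at most $h(j)$, where $j$ is the length of the shortest program for the input function. Write $\mathbf{Mex}^a[h]$ when $b=1$. Theorem 11 gives

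$$\mathbf{Mfex}^0_*[h]\subseteq\mathbf{Mex}^0[h+O(1)],\qquad \mathbf{Mfex}^a_*[h]\subseteq\mathbf{Mex}^a[2h+O(1)].\tag{A}$$

By Theorem 14 the factor 2 cannot be lowered, even for $a=1$, $b=2$ and $h(j)=j+O(1)$.

Informally, the reason is as follows. Take $n$ functions which differ only in one value. Each has a program of its own, and all share a *helper* program which errs at that value. A vacillating learner uses whichever of the two programs is making progress. A convergent learner can be forced to choose $n$ different programs which all imitate the helper. By going wrong, the helper spoils all $n$ of them, and a new helper then takes over. Thus $2n$ programs of the first learner use up $n^2$ programs of the second.

Extra anomalies buy back part of this cost. Our main simulation, Theorem 5, gives

$$\mathbf{Mfex}^a_*[h]\subseteq\mathbf{Mex}^{ka}\left[\left(1+\tfrac1k\right)h+O(\log h)\right],\qquad \mathbf{Mfex}^a_k[h]\subseteq\mathbf{Mex}^{ka}[h+O(\log h)].\tag{B}$$

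The factor $1+1/k$ is optimal as soon as there are $k+1$ final programs (Theorem 14). The logarithmic term in the second inclusion is necessary for $k\geq 2$, however large a finite bound on anomalies is granted (Theorem 15). It disappears when any finite number of anomalies is allowed (Theorem 12). For example, if $a=2$ and $b=4$, then the optimal factors for $a'=2,3,4,\ldots$ anomalies are

$$2,\ 2,\ \tfrac32,\ \tfrac32,\ \tfrac43,\ \tfrac43,\ 1,\ 1,\ 1,\ \ldots\tag{C}$$

Finally, let $\mathbf{Lfex}^a_b$ require final programs within a constant number of bits of minimal length. For $1\le a<*$, Corollary 17 gives

$$\mathbf{Lfex}^a_1\subset\mathbf{Lfex}^a_2\subset\mathbf{Lfex}^a_3\subset\cdots.\tag{D}$$

So a restriction on program size alone produces an infinite vacillation hierarchy for functions.

[^1]: Learning languages from positive data behaves differently; see Case (1999) and, for nearly minimal grammars, Case, Jain and Sharma (1989). For functions, Case, Jain and Sharma (1995) obtain vacillation hierarchies by bounding mind changes.

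## 2 Preliminaries

For recursion theory we follow Rogers (1967). The symbol $*$ is larger than every natural number, and $\subset$ is proper inclusion. Logarithms have base 2, and $O(\log\ell)$ means $O(\log(\ell+2))$. We write $|\cdot|$ for both length and cardinality.

Two partial functions *agree* at $x$ if both are defined at $x$ and have the same value. They *conflict* at $x$ if both are defined and have different values. Let $d(\eta,\theta)$ be the number of arguments at which $\eta$ and $\theta$ do not agree, and let $d_n(\eta,\theta)$ count those below $n$. Both satisfy the triangle inequality. We write $\eta=^a f$ for $d(\eta,f)\le a$.

A *word* is a finite sequence over $N\cup\{\bot\}$. It is also regarded as a partial function, undefined where it has $\bot$. The word $f(0)\cdots f(n-1)$ is denoted by $f[n]$. A *tree* is a set of words closed under prefixes. Two distinct words are *siblings* if they differ only in their last letter. In a nonempty tree which is a union of at most $s$ chains, fewer than $2s$ nodes have a sibling.

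Programs are binary strings, and $\varphi_p$ is the partial function computed by $p$. We assume that $\varphi$ is *optimal*: for every partial computable $\zeta(w,x)$ there is a computable map taking each binary string $w$ to a program for $\zeta(w,\cdot)$ of length at most $|w|+O(1)$. Such systems exist (Schnorr (1974)). $\mathrm{MinLen}(f)$ is the least length of a program for $f$.

$K(y\mid z)$ denotes conditional prefix Kolmogorov complexity. We use the following standard facts (Li and Vitányi (2008)): $K$ is approximable from above, $\sum_y2^{-K(y\mid z)}\le1$, and the Kolmogorov–Levin chain rule holds:

$$K(y,z\mid n)=K(y\mid n)+K(z\mid y,n)+O(\log K(y,z\mid n)).\tag{E}$$

A learning machine $\mathbf M$ computably maps each $f[n]$ to a program or to "?". After its first program it outputs only programs. If its outputs on $f$ converge, their limit is $\mathbf M(f)$. By the usual delaying argument there is an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of machines such that every $\mathbf M$ has an index $e$ with $\mathbf M_e(f)=\mathbf M(f)$ whenever the latter exists.

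**Definition 1** Let $a\in N\cup\{*\}$ and $1\le b\le *$. The *final programs* of $\mathbf M$ on $f$ are those which it outputs infinitely often. $\mathbf M$ $\mathbf{Fex}^a_b$-*identifies* $f$ if it outputs finitely many distinct programs on $f$, has at least one and at most $b$ final programs, and $\varphi_p=^af$ for each final $p$. The case $b=1$ is $\mathbf{Ex}^a$-*identification*.

All our convergent learners come from the following familiar search.

**Lemma 2** *Let $Q(f,w)$ be $\Sigma^0_2$ in $f$, and let $\pi$ computably assign a program to each $w$. There is a machine which, on every $f$ satisfying $(\exists w)\,Q(f,w)$, converges to $\pi(w)$ for some $w$ with $Q(f,w)$.*

PROOF. Write $Q$ as $(\exists s)(\forall t)R(f,w,s,t)$ with $R$ computable in $f$. On $f[n]$, output $\pi(w)$ for the least pair $\langle w,s\rangle$ for which $n$ steps of search using $f[n]$ reveal no counterexample $t$. ∎

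## 3 Program Length in Vacillatory Function Identification

### 3.1 Definitions

A *size bound* is a nondecreasing computable function $h:N\to N$. Bounds given by formulas are rounded up.

**Definition 3** A class $\mathcal S$ of total computable functions is in $\mathbf{Mfex}^a_b[h]$ if some machine $\mathbf{Fex}^a_b$-identifies every $f\in\mathcal S$ with all final programs of length at most $h(\mathrm{MinLen}(f))$. We put $\mathbf{Mex}^a[h]=\mathbf{Mfex}^a_1[h]$.

The union of $\mathbf{Mfex}^a_b[h]$ over all $h$ is the class $\mathbf{Mfex}^a_b$ of Case, Jain and Sharma (1995). We abbreviate the bound $j\mapsto j+c$ to $j+c$.

**Definition 4**

(i) For $a\le a'\le *$, the *cost of convergence* $\rho(a,b,a')$ is the infimum of the rationals $\rho\ge1$ such that, for every size bound $h$, there is a $c$ with $\mathbf{Mfex}^a_b[h]\subseteq\mathbf{Mex}^{a'}[\rho h+c]$.

(ii) $\mathbf{Lfex}^a_b=\bigcup_{c\in N}\mathbf{Mfex}^a_b[j+c]$.

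### 3.2 Simulation Results

The constants implicit in this section depend only on $\varphi$ and on the fixed parameters $a$, $k$ and $m$.

**Theorem 5** *For all integers $a,k\ge1$ and every size bound $h$:*

*(a)* $\mathbf{Mfex}^a_*[h]\subseteq\mathbf{Mex}^{ka}[(1+1/k)h+O(\log h)]$;

*(b)* $\mathbf{Mfex}^a_k[h]\subseteq\mathbf{Mex}^{ka}[h+O(\log h)]$.

The proof needs five lemmas. The first reduces learning to the mere existence of a short program of a special form. It combines the amalgamation technique (Freivalds and Wiehagen (1979), Case and Smith (1983)) with the search for a lower bound on minimal size used by Case, Jain and Sharma (1995).

Fix integers $0\le a\le a'$. Let $\psi_p(x)=\varphi_p(x)$ if $\varphi_p$ is defined at $x$ and at all but at most $a$ smaller arguments. Otherwise let $\psi_p(x)$ be undefined. Then $\psi$ is partial computable, and $\psi_p=\varphi_p$ whenever $\varphi_p=^af$ for a total $f$. If $\psi_p(x)$ is defined, then $\psi_p$ is undefined on at most $a$ arguments below $x$.

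A *plan* is a pair $(u,W)$, where $u$ is a word and $W$ is an r.e. set of programs, given by an index. Its *amalgam* $\alpha$ equals $u$ below $|u|$. For $x\ge|u|$, $\alpha(x)$ is the first value found by dovetailing the computations $\psi_p(x)$, $p\in W$.

A *$b$-instance* is a triple $(f,\ell,T)$, where $f$ is total computable and $T$ is a nonempty set of at most $b$ programs, each with $|p|\le\ell$ and $\varphi_p=^af$. A plan *serves* the instance if $T\subseteq W$ and

$$d(\alpha,f)\le d(\varphi_p,f)+a'-a\quad\text{for all }p\in T.$$

**Lemma 6** *Let $U$ be a partial computable map from binary strings to plans, and let $g$ be a size bound. Suppose every $b$-instance $(f,\ell,T)$ is served by some $U(w)$ with $|w|\le g(\ell)$. Then $\mathbf{Mfex}^a_b[h]\subseteq\mathbf{Mex}^{a'}[g\circ h+O(1)]$, where the constant depends only on $U$, $a$ and $\varphi$.*

PROOF. Let $\mathbf M$ witness $\mathcal S\in\mathbf{Mfex}^a_b[h]$. Let $\alpha_w$ be the amalgam of $U(w)$. Call $(j,D,w,y)$, with $D$ a finite set of programs, a *witness* for $f$ if the following hold.

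1. $\mathrm{MinLen}(f)\ge j$ and $|w|\le g(h(j))$.
2. All but finitely many outputs of $\mathbf M$ on $f$ lie in $D$.
3. $U(w)$ is a plan $(u,W)$ with $D\subseteq W$ and $|u|\le y$.
4. $\alpha_w$ has no conflict with $f$ at any $x\ge y$.
5. $d_y(\alpha_w,f)\le d_y(\varphi_p,f)+a'-a$ for all $p\in D$.

Each condition is $\Sigma^0_2$ in $f$. For the first, guess an error of each program shorter than $j$. For the last, note that "$d_y(\cdot,f)\le e$" is $\Sigma^0_1$.

Every $f\in\mathcal S$ has a witness. Take $j=\mathrm{MinLen}(f)$, let $D$ be the set of final programs, choose $w$ for the instance $(f,h(j),D)$, and take $y$ beyond $|u|$ and all the errors involved.

Conversely, consider any witness for $f\in\mathcal S$, and let $p$ be a final program. Then $p\in D\subseteq W$. At an argument $x\ge y$, $\alpha_w$ can err only by being undefined, and then $\varphi_p(x)$ is undefined too. By condition 5, $d(\alpha_w,f)\le d(\varphi_p,f)+a'-a\le a'$. Moreover $|w|\le g(h(\mathrm{MinLen}(f)))$. By optimality, a program for $\alpha_w$ of length at most $|w|+O(1)$ can be computed from $w$. Now apply Lemma 2. ∎

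Fix $m\in N$. An *$\ell$-clash* is a triple $(p,p',x)$ such that $|p|,|p'|\le\ell$, the functions $\psi_p$ and $\psi_{p'}$ conflict at $x$, and $d_x(\psi_p,\psi_{p'})\le m$. The $\ell$-clashes are r.e. uniformly in $\ell$. There may be about $4^\ell$ of them, but the blame for all of them can be placed on far fewer pairs $(p,x)$. We use the potential of weighted majority prediction (Barzdin and Freivalds (1972), Littlestone and Warmuth (1994)).

**Lemma 7** *Uniformly in $\ell$, one can enumerate a set $E_\ell$ of $O((\ell+1)2^\ell)$ pairs such that $(p,0)\in E_\ell$ whenever $|p|\le\ell$, and every $\ell$-clash $(p,p',x)$ has $(p,x)\in E_\ell$ or $(p',x)\in E_\ell$.*

PROOF. All programs in this proof have length at most $\ell$. We first find a small set $X$ meeting every clash, without regard to effectiveness.

Extend each $\psi_p$ arbitrarily to a total function $g_p$, and put

$$Z_p(x)=\sum_q2^{-d_x(g_p,g_q)}.$$

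$Z_p$ is nonincreasing and $1\le Z_p(x)<2^{\ell+1}$. Let $\varepsilon=4^{-m-1}$ and

$$X=\{(p,x)\mid Z_p(x+1)\le(1-\varepsilon)Z_p(x)\}.$$

Each $p$ occurs in at most $(\ell+1)/\varepsilon$ pairs of $X$.

Let $(p,p',x)$ be a clash. Then $d_x(g_p,g_{p'})\le m$, so corresponding terms of $Z_p(x)$ and $Z_{p'}(x)$ are within a factor $2^m$ of each other. Let $A=\{q\mid g_q(x)\ne g_p(x)\}$. On passing from $x$ to $x+1$, the terms of $Z_p$ with $q\in A$ are halved. So are the terms of $Z_{p'}$ with $q\notin A$.

If $A$ carries at least half of $Z_p(x)$, then $(p,x)\in X$. Otherwise the terms of $Z_{p'}(x)$ with $q\notin A$ sum to at least $2^{-m-1}Z_p(x)\ge2^{-2m-1}Z_{p'}(x)$, and so $(p',x)\in X$.

Now start $E_\ell$ with the pairs $(p,0)$ and enumerate the clashes. Whenever neither $(p,x)$ nor $(p',x)$ is yet in $E_\ell$, add both. Each such addition includes a new member of $X$. Hence $|E_\ell|\le2^{\ell+1}+2|X|$. ∎

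Call the second coordinates of members of $E_\ell$ its *positions*. The next lemma uses a rounding device familiar from algorithmic statistics (see Vereshchagin and Vitányi (2004)).

**Lemma 8** *For every position $x_0$ of $E_\ell$ there is an $n>x_0$ such that $K(n\mid x)=O(\log\ell)$ for all positions $x\ge x_0$.*

PROOF. Let $z_1<\cdots<z_R$ be the positions which, when enumerated, exceed all earlier ones. For a position $x$, let $i(x)$ be the least $i$ with $z_i\ge x$. This number is computable from $x$ and $\ell$.

Let $I=\{i(x_0),\ldots,R\}$, and choose $i^*\in I$ divisible by the largest possible power $2^e$. Then $i^*$ is the only multiple of $2^e$ in $I$, because one of any two consecutive multiples is divisible by $2^{e+1}$. Put $n=z_{i^*}+1$.

For each position $x\ge x_0$ we have $i(x)\in I$. So $i^*$ is obtained by rounding $i(x)$ up or down to a multiple of $2^e$. Thus $n$ is computable from $x$, $\ell$, $e$ and one bit, and $e\le\log|E_\ell|$. ∎

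Next we show that two nearly equal words have a common version which is simple given either one. The bound depends on neither the length of the words nor the size of their letters. The idea of replacing a light letter by the heavy one comes from the dictionary search structure of Cole, Gottlieb and Lewenstein (2004). In this lemma $\bot$ is treated as an ordinary letter.

**Lemma 9** *Let $v,v'$ be words of length $n$ which differ in at most $m$ places, with $K(v\mid n),K(v'\mid n)\le\ell$. There is a word $w$ of length $n$, equal to $v$ wherever $v$ equals $v'$, such that $K(w\mid v)$ and $K(w\mid v')$ are $O(\log\ell)$.*

PROOF. For a word $\sigma$, let $\mu(\sigma)$ be the sum of $2^{-K(y\mid n)}$ over the words $y$ of length $n$ extending $\sigma$. The tree $\Gamma_i=\{\sigma\mid\mu(\sigma)>2^{-i}\}$ is r.e. uniformly in $n$ and $i$. Its antichains have fewer than $2^i$ elements, so fewer than $2^{i+1}$ of its nodes have a sibling in it. The *rank* of $\sigma$ is the least $i$ with $\sigma\in\Gamma_i$. A word of rank $i$ has $\mu(\sigma)\le2^{1-i}$. Prefixes of $v$ and $v'$ have rank at most $\ell+1$.

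Suppose $v\ne v'$. Let $x$ be their first difference and $\sigma$ their common prefix of length $x$. Let $i_0\le\ell+1$ be the least rank of a one-letter extension of $\sigma$. Let $\sigma\beta$ be the first such extension enumerated into $\Gamma_{i_0}$. The letter $\beta$ is computable from $\sigma$, $n$ and $i_0$.

Let $y\in\{v,v'\}$ have $y(x)\ne\beta$. We claim that $K(x\mid y)=O(\log\ell)$. Put $\kappa=K(y\mid n)$ and $\sigma'=\sigma\,y(x)$, and let $i\ge i_0$ be the rank of $\sigma'$. Since $\sigma'$ has the sibling $\sigma\beta$ in $\Gamma_i$, it can be named by its place in an enumeration of the nodes with siblings. Hence

$$K(\sigma'\mid n)\le i+O(\log\ell).$$

At most $2^\kappa\mu(\sigma')\le2^{\kappa+1-i}$ words of length $n$ extend $\sigma'$ and have complexity at most $\kappa$ given $n$. These words can be enumerated, so

$$K(y\mid\sigma',n)\le\kappa-i+O(\log\ell).$$

Since $\sigma'$ determines $x$, adding the two bounds gives $K(y,x\mid n)\le K(y\mid n)+O(\log\ell)$. The claim follows from (E), as $y$ determines $n$.

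Now put the letter $\beta$ at place $x$ in both $v$ and $v'$. By the claim, each new word has complexity $O(\log\ell)$ given the word it came from. The new words therefore have complexity at most $\ell+O(\log\ell)$ given $n$, and they differ in one place fewer. After at most $m$ repetitions they coincide, and we take the result as $w$. ∎

We call such a $w$ a *merge* of $v$ and $v'$. The factor $1+1/k$ comes from merging repeatedly, in the spirit of the growth argument for sparse covers of Awerbuch and Peleg (1990).

**Lemma 10** *Let $V$ be a nonempty set of words of length $n$, each with $K(v\mid n)\le\ell$ and $d_n(v,f)\le a$. There is a word $u$ of length $n$ such that, for all $v\in V$,*

$$d_n(u,f)\le d_n(v,f)+(k-1)a\qquad\text{and}\qquad K(u\mid v)\le\ell/k+O(\log\ell).$$

*If $|V|\le k$, the term $\ell/k$ can be omitted.*

PROOF. Let $u_1=v_1\in V$ minimize $d_n(\cdot,f)$. For $1\le i<k$ we will choose $v_{i+1}\in V$ and let $u_{i+1}$ be a merge of $u_i$ and $v_{i+1}$.

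A merge agrees with $f$ wherever both of the merged words do. So $d_n(u_i,f)\le d_n(v_1,f)+(i-1)a$, and every $u_i$ satisfies the first requirement. Lemma 9 applies at each step with $m=ka$, and $K(u_i\mid n)\le\ell+O(\log\ell)$ throughout.

If $|V|\le k$, let $v_1,\ldots,v_k$ exhaust $V$ and take $u=u_k$. It is reached from each $v_i$ by fewer than $k$ merges, so $K(u\mid v_i)=O(\log\ell)$.

In general, let $\delta_i=\max_{v\in V}K(u_i\mid v)$, and choose $v_{i+1}$ attaining this maximum. The word $u_{i+1}$ has complexity $O(\log\ell)$ given either $v_{i+1}$ or $u_i$. By (E), for $i<k$,

$$\delta_i\le K(u_i\mid u_{i+1})+O(\log\ell)\le K(u_i\mid n)-K(u_{i+1}\mid n)+O(\log\ell).$$

Also $\delta_k\le K(u_k\mid n)+O(1)$. Summing gives $\delta_1+\cdots+\delta_k\le\ell+O(\log\ell)$. Take $u=u_i$ with $\delta_i$ least. ∎

PROOF OF THEOREM 5. Put $a'=ka$, and form $E_\ell$ with $m=4a+2a'$. Let $(f,\ell,T)$ be an instance, with $|T|\le k$ in part (b). We find a serving plan of complexity at most $(1+1/k)\ell+O(\log\ell)$ in part (a), and at most $\ell+O(\log\ell)$ in part (b). Lemma 6, with the universal prefix machine as $U$, then gives the theorem.

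*The word $u$.* Let $x_0$ be the largest $x$ such that $(p,x)\in E_\ell$ for some $p\in T$. Choose $n>x_0$ by Lemma 8.

For $p\in T$, let $v_p$ be the word of length $n$ listing the values of $\varphi_p$, with $\bot$ where it is undefined. This word is computable from $p$, $n$ and the number of its $\bot$'s, which is at most $a$. In particular $K(v_p\mid n)\le\ell+O(\log\ell)$.

Lemma 10 yields a word $u$ of length $n$ and an integer $\delta$ such that, for all $p\in T$,

$$d_n(u,f)\le d_n(\varphi_p,f)+a'-a\qquad\text{and}\qquad K(u\mid p,n)\le\delta.\tag{F}$$

Here $\delta\le\ell/k+O(\log\ell)$ in part (a), and $\delta=O(\log\ell)$ in part (b).

*The set $W$.* Define

$$W_0=\{p\mid |p|\le\ell,\ \ d_n(\psi_p,u)\le a+a',\ \ K(u\mid p,n)\le\delta\}.$$

This set is r.e. uniformly in $\ell$, $u$ and $\delta$. By (F) it contains $T$.

Among the pairs $(p,x)\in E_\ell$ with $p\in W_0$ and $x\ge x_0$, let $(p^*,x^*)$ be the one enumerated last. There is such a pair by the choice of $x_0$. Let $E^*$ be the part of $E_\ell$ enumerated up to and including it, and put

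$$W=\{p\in W_0\mid\text{there is no }x\ge n\text{ with }(p,x)\in E^*\}.$$

Since $n>x_0$, we have $T\subseteq W$. By the choice of $(p^*,x^*)$, no $p\in W$ has $(p,x)\in E_\ell$ for any $x\ge n$.

*The plan $(u,W)$ serves the instance.* Suppose that $p,p'\in W$ and that $\psi_p,\psi_{p'}$ conflict at some $x\ge n$. Take the least such $x$. Below $n$ they fail to agree at most $2(a+a')$ times. From $n$ up to $x-1$ they fail to agree only where one of them is undefined, which happens at most $2a$ times. So $(p,p',x)$ is a clash, and $(p,x)$ or $(p',x)$ is in $E_\ell$. This is a contradiction.

Hence, on arguments $x\ge n$, the amalgam $\alpha$ extends $\varphi_p$ for every $p\in T$. Together with (F), this gives $d(\alpha,f)\le d(\varphi_p,f)+a'-a$.

*The plan has a short description.* First give $\ell$ and $\delta$, using $O(\log\ell)$ bits. Next give the place of $(p^*,x^*)$ in the enumeration of $E_\ell$. By Lemma 7 this takes $\ell+O(\log\ell)$ bits, and it determines $p^*$, $x^*$ and $E^*$. By Lemma 8, another $O(\log\ell)$ bits produce $n$ from $x^*$. Since $p^*\in W_0$, at most $\delta$ further bits produce $u$ from $p^*$ and $n$. An index for $W$ can now be computed. The total is at most $\ell+\delta+O(\log\ell)$. ∎

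When the number of anomalies is unchanged, no logarithmic term is needed. Part (a) below is the usual amalgamation argument with a count added.

**Theorem 11** *For every $a\in N$ and every size bound $h$:*

*(a)* $\mathbf{Mfex}^0_*[h]\subseteq\mathbf{Mex}^0[h+O(1)]$;

*(b)* $\mathbf{Mfex}^a_*[h]\subseteq\mathbf{Mex}^a[2h+O(1)]$.

PROOF. We apply Lemma 6 with $a'=a$. Let $(f,\ell,T)$ be an instance. All programs below have length at most $\ell$.

(a) Here the domain of each $\psi_p$ is $N$ or a finite initial segment of $N$. The $\bot$-free initial segments of the $\psi_p$ form an r.e. tree in which fewer than $2^{\ell+2}$ nodes have a sibling. Let $u$ be the longest such node which is an initial segment of $f$, or the empty word if there is none. Let $W=\{p\mid u\subseteq\psi_p\}$, so that $T\subseteq W$.

If $p\in W$ and $\psi_p$ first conflicted with $f$ at $x$, then $f[x+1]$ would be a longer node with a sibling. So the amalgam is $f$. The plan can be named by a string of length exactly $\ell+2$, which also determines $\ell$.

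(b) Choose $p_0\in T$ with the fewest errors. For each $p$, enumerate the conflicts of $\psi_p$ with $\psi_{p_0}$, and mark the first $2a+1$ arguments enumerated (all of them, if there are fewer). Let $n$ be one more than the largest marked argument, or $0$ if there is none. Let $u$ list the values of $\varphi_{p_0}$ below $n$. Let $W=\{p\mid d_n(\psi_p,u)\le2a\}$, so that $T\subseteq W$.

If $\psi_p$ conflicts with $\psi_{p_0}$ at some $x\ge n$, then $x$ is unmarked. So $p$ has $2a+1$ marked conflicts below $n$, and $p\notin W$. The amalgam therefore extends $\varphi_{p_0}$, and the plan serves the instance.

The plan is determined by $\ell$, by $p_0$, by the program $p$ responsible for the largest mark, and by $O(1)$ further bits. These bits say which mark of $p$ it is, if any, and how many $\bot$'s occur in $u$. Encode $p_0$ and $p$ in exactly $\ell+1$ bits each. The name then has length $2\ell+c$ for a fixed $c$, and this length determines $\ell$. ∎

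Lemma 7 needs a finite bound on anomalies. Without such a bound a different argument applies, and convergence costs only a constant number of bits.

**Theorem 12** *For every size bound $h$, $\mathbf{Mfex}^*_*[h]\subseteq\mathbf{Mex}^*[h+O(1)]$.*

PROOF. Call a set of programs *$t$-compatible* if no two of the functions they compute conflict at an argument $x\ge t$. For finite sets this is decidable relative to the halting problem.

Using that oracle, partition the programs of length at most $\ell$ into blocks, beginning with singletons. At stage $t=0,1,\ldots$, unite two blocks whose union is $t$-compatible, and repeat until no two such blocks remain. Fewer than $2^{\ell+2}$ blocks ever appear. Name them $B_w$, in order of appearance, by strings $w$ of length $\ell+2$.

By the limit lemma there are computable finite sets $B_{w,x}$ which, if $B_w$ exists, equal $B_w$ for almost all $x$. Let $\alpha_w(x)$ be the first value found among the $\varphi_p(x)$ with $p\in B_{w,x}$.

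Let $T$ be a nonempty set of programs of length at most $\ell$, each computing a finite variant of $f$. Take $t$ beyond all their errors. At the end of stage $t$ every block is $t$-compatible. Hence no member of a block meeting $T$ conflicts with $f$ at any $x\ge t$. The union of two such blocks would be $t$-compatible, so $T$ lies in a single block $B_w$. For this $w$ we have $\alpha_w=^*f$.

Now let $\mathbf M$ witness $\mathcal S\in\mathbf{Mfex}^*_*[h]$. By Lemma 2, search for $j$, $w$ and a finite set $D$ satisfying the following $\Sigma^0_2$ conditions.

1. $\mathrm{MinLen}(f)\ge j$ and $|w|\le h(j)+2$.
2. Almost all outputs of $\mathbf M$ on $f$ lie in $D$.
3. $D\subseteq B_{w,x}$ for almost all $x$.
4. $\alpha_w$ has finitely many conflicts with $f$.

For $f\in\mathcal S$, the preceding paragraph shows that such a triple exists. In any such triple $D$ contains a final program, so $\alpha_w$ is defined almost everywhere and $\alpha_w=^*f$. Output a program for $\alpha_w$ of length at most $|w|+O(1)$. ∎

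### 3.3 Separation Results

Both lower bounds come from one diagonalization, which we isolate in Claim 13. Each then needs only a choice of finite sets of words.

Fix integers $1\le a\le a'$ and $b,C\ge1$, and fix $\gamma\in\{0,a\}$. A *configuration* is a computable sequence of pairs $(F_r,P_r)$, $r\in N$, of finite sets of $\bot$-free words of a common length $L_r$. Members of $F_r$ are called *targets*. A word $v\in P_r$ is a *neighbor* of a target $z$ if they differ in at most $a$ places. We require the following.

(C1) $1\le|P_r|\le|F_r|$, and $\lambda_r=\lfloor\log|F_r|\rfloor$ is strictly increasing in $r$.

(C2) Every target has at least one neighbor. It has at most $b$ neighbors if $\gamma=0$, and at most $b-1$ if $\gamma=a$.

(C3) Suppose $Z\subseteq F_r$, and some partial function $\theta$ satisfies $d_{L_r}(\theta,z)\le a'-\gamma$ for all $z\in Z$. Then at least $|Z|/C$ members of $P_r$ are neighbors of members of $Z$.

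**Claim 13** *For every configuration there are a constant $c$ and a class $\mathcal S\in\mathbf{Mfex}^a_b[j+c]$ with the following property. If $\mathbf M'$ $\mathbf{Ex}^{a'}$-identifies $\mathcal S$, then for infinitely many $r$ there is an $f\in\mathcal S$ with $f(0)=r$ such that*

$$|\mathrm{MinLen}(f)-\lambda_r|\le c\qquad\text{and}\qquad|\mathbf M'(f)|\ge\lambda_r+\log\frac{|F_r|}{|P_r|}-c.$$

PROOF. For each $r$, the procedure below effectively defines $3|F_r|$ partial functions. They are computed by one *main program* for each target and by a pool of $2|F_r|$ *helpers*. Name these functions by strings of length $\lambda_r+3$. By (C1) a name determines $r$. So, by optimality, the programs can be found effectively and have length at most $\lambda_r+c_0$ for a constant $c_0$.

*The vacillating learner.* Suppose $f$ begins with the word $rz$, where $z\in F_r$. The machine $\mathbf M$ lists all the helpers for $r$. If $\gamma=a$, it also lists the main program of $z$. Whenever it verifies $d_n(\varphi_p,f)\le a$ for a listed $p$ and a new $n$, it puts $p$ on a queue. At each step it removes and outputs the front of the queue, or repeats its previous output if the queue is empty.

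If some listed program computes $f$ with at most $a$ errors, the final programs of $\mathbf M$ are exactly the listed programs which do so. Let $\mathcal S$ consist of the computable $f$ which $\mathbf M$ $\mathbf{Fex}^a_b$-identifies with final programs of length at most $\mathrm{MinLen}(f)+c_0+1$.

*The procedure.* Fix $r=\langle e,i\rangle$ and omit the subscript $r$. We diagonalize against $\mathbf M_e$. Put $R=|F|/(2C|P|)$. Call a program $q$ *short* if $2^{|q|+1}\le R|F|$. There are fewer than $R|F|$ short programs.

All targets are initially *live*. A target $z$ *dies* when a search running in the background finds a program of length at most $\lambda-2$ whose function begins with $rz$. At least half of the targets never die.

The procedure maintains a growing binary word $\tau$, the *tail*, and a *current* helper for each $v\in P$. It uses two operations.

- To *synchronize* is to extend the main program of each $z$ to the word $rz\tau$, and the current helper of each $v$ to $rv\tau$.
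- To *pad* is to append zeros to $\tau$ until these words cover every argument at which a main program or current helper has been defined, and then to synchronize.

Initially $\tau$ is empty. We give each $v\in P$ an unused helper, synchronize, and begin the first round. Step 2 adapts the anomaly markers of Case and Smith (1983).

**Begin round**

1. Let $\tau_0=\tau$. Repeatedly append one $0$ to $\tau$ and synchronize, until the following holds for every live $z$: the output $q_z=\mathbf M_e(rz\tau)$ is a short program which is seen, within $|\tau|$ steps, to agree with $rz\tau_0$ on all but at most $a'$ arguments of that word.

2. (Omit this step if $\gamma=0$.) Let $H$ consist of the first $a$ arguments beyond the tail. Leave all main programs undefined on $H$, and go on defining them to be $0$ on the later arguments, until one of the following is seen.

   2.1. For every live $z$, $\varphi_{q_z}$ agrees with $rz$ on all but at most $a'-a$ of the arguments $1,\ldots,L$. Then pad and go to step 3.

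   2.2. For some live $z$, $\varphi_{q_z}$ takes the value $0$ somewhere on $H$. Then append $a$ ones to $\tau$, pad, and begin a new round.

3. Choose $v\in P$ for which $Q_v=\{q_z\mid z\text{ is live and has }v\text{ as a neighbor}\}$ is largest. Go on extending the current helper of $v$, and no other program, by zeros. Continue until every $q\in Q_v$ is seen to take the value $0$ on $a'+1$ arguments beyond the tail. Then retire this helper and give $v$ an unused one. Append enough ones to $\tau$ to cover all those arguments, synchronize, and begin a new round.

**End round**

Steps 2 and 3 are *interrupted* if a target dies. They are also interrupted if a parallel search finds a *mind change*: a live $z$ and an initial segment of $rz\tau0^\infty$, longer than the one which defined $q_z$, on which $\mathbf M_e$ does not output $q_z$. After an interruption we pad and begin a new round. No instruction ever changes a value already defined.

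*Ones are appended only finitely often.* Call a short program *spoiled* if it conflicts with the tail at $a'+1$ or more arguments. The tail occupies the same arguments for all targets, so a spoiled program can never again be a $q_z$ at the end of step 1. Each execution of 2.2 gives an unspoiled short program a new conflict with the tail. Hence 2.2 is executed finitely often.

On entry to step 3, group the live targets according to the value of $q_z$. By step 1 if $\gamma=0$, and by 2.1 if $\gamma=a$, condition (C3) applies to each group, with $\theta(x)=\varphi_{q_z}(x+1)$. Summing over the groups gives

$$\sum_{v\in P}|Q_v|\ge\frac{|F|}{2C}.$$

So the chosen $v$ has $|Q_v|\ge R$, and each completion of step 3 spoils at least $R$ new short programs. Step 3 is therefore completed fewer than $|F|$ times. In particular, the pool of $2|F|\ge|P|+|F|$ helpers is never exhausted.

*The outcome.* From some point on, no target dies and no $1$ is appended. For each surviving $z$, let $f_z$ be the eventual value of $rz\tau0^\infty$. Since $z$ never dies, $\mathrm{MinLen}(f_z)\ge\lambda-1$.

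Retired and unused helpers have finite domains. The current helper of $v$ can compute $f_z$ with at most $a$ errors only if $v$ is a neighbor of $z$. By (C2), therefore,

$$f_z\in\mathcal S\ \text{ whenever some listed program computes }f_z\text{ with at most }a\text{ errors}.\tag{G}$$

Suppose that $\mathbf M_e$ $\mathbf{Ex}^{a'}$-identifies $\mathcal S$.

*Case 1: There are infinitely many rounds.* The eventual current helpers are total, so by (C2) and (G) every $f_z$ is in $\mathcal S$. Almost all rounds end with a mind change, and the tail grows in every round. So $\mathbf M_e$ diverges on some $f_z$, a contradiction.

*Case 2: Some execution of step 2 never ends.* Then $\gamma=a$, and $\mathbf M_e(f_z)=q_z$ for all live $z$. The main program of $z$ computes $f_z$ except on $H$, so $f_z\in\mathcal S$. Since 2.1 is never seen, some $q_z$ has more than $a'-a$ errors among the arguments $1,\ldots,L$. Since 2.2 is never seen, it has $a$ further errors on $H$. This is a contradiction.

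*Case 3: Some execution of step 3 never ends.* Again $\mathbf M_e(f_z)=q_z$ for all live $z$. For some live $z$ with neighbor $v$, the program $q_z$ takes the value $0$ only finitely often, and so has infinitely many errors. But the current helper of $v$ is total, so $f_z\in\mathcal S$. This is a contradiction.

*Case 4: Some execution of step 1 never ends.* This is the only remaining possibility. All main programs and current helpers are total. So every $f_z$ is in $\mathcal S$, and $\lambda-1\le\mathrm{MinLen}(f_z)\le\lambda+c_0$. If all the limits $\mathbf M_e(f_z)$ were short, step 1 would end. Hence, for some surviving $z$,

$$|\mathbf M_e(f_z)|>\log(R|F|)-1\ge\lambda+\log\frac{|F|}{|P|}-\log C-2.$$

Given $\mathbf M'$, choose $e$ such that $\mathbf M_e$ has the same limits on $\mathcal S$. The conclusion then holds for every $r=\langle e,i\rangle$. ∎

**Theorem 14** *For all integers $a,k\ge1$ there are a constant $c$ and a class $\mathcal S\in\mathbf{Mfex}^a_{k+1}[j+c]$ such that every $\mathbf M'$ which $\mathbf{Ex}^{(k+1)a-1}$-identifies $\mathcal S$ satisfies*

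$$|\mathbf M'(f)|\ge(1+1/k)\,\mathrm{MinLen}(f)-c\quad\text{for infinitely many }f\in\mathcal S.$$

PROOF. Take $a'=(k+1)a-1$, $b=k+1$, $\gamma=a$ and $C=ka$. Let $n=2^{r+k}$. A target consists of $k$ blocks, each of which is a letter from $\{1,\ldots,n\}$ repeated $a$ times. $P_r$ consists of the words obtained from a target by replacing one block by zeros.

Then $|F_r|=n^k$ and $|P_r|=kn^{k-1}$. Each target has exactly $k$ neighbors, one for each block. So (C1) and (C2) hold.

For (C3), note that $a'-\gamma<ka=L_r$. So each $z\in Z$ agrees with $\theta$ somewhere, and at least $|Z|/(ka)$ members of $Z$ do so at the same place. These targets coincide on the block containing that place. Replacing this block by zeros therefore sends them to distinct neighbors.

Finally, $\log(|F_r|/|P_r|)=\lambda_r/k-\log k$. Apply Claim 13. ∎

**Theorem 15** *For every integer $a'\ge1$ there are a constant $c$ and a class $\mathcal S\in\mathbf{Mfex}^1_2[j+c]$ such that every $\mathbf M'$ which $\mathbf{Ex}^{a'}$-identifies $\mathcal S$ satisfies*

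$$|\mathbf M'(f)|\ge\mathrm{MinLen}(f)+\log\mathrm{MinLen}(f)-c\quad\text{for infinitely many }f\in\mathcal S.$$

PROOF. Take $a=1$, $b=2$, $\gamma=0$ and $C=a'+1$. Let $L=r+2$ and $P_r=\{0,1\}^L$. The targets are the words of length $L$ over $\{0,1,2\}$ containing exactly one $2$. Each has exactly two neighbors, and $|F_r|=L2^{L-1}$. So (C1) and (C2) hold.

For (C3), send each $z\in Z$ to a neighbor $v$ which does not agree with $\theta$ at the place where $z$ has its $2$. Such a $v$ fails to agree with $\theta$ in at most $a'+1$ places, and $z$ is recovered by putting a $2$ in one of them. So at most $a'+1$ members of $Z$ are sent to any one $v$.

Since $\lambda_r\le2L$, we have $\log(|F_r|/|P_r|)=\log(L/2)\ge\log\lambda_r-2$. Apply Claim 13. ∎

The simulations and separations together determine the cost of convergence for all values of the parameters.

**Corollary 16** *For $0\le a\le a'\le *$ and $1\le b\le *$,*

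$$\rho(a,b,a')=\begin{cases}1+\dfrac1{\lfloor a'/a\rfloor}&\text{if }1\le a\le a'<*\text{ and }\lfloor a'/a\rfloor<b;\\[2ex] 1&\text{otherwise.}\end{cases}$$

PROOF. For $a=0$ use Theorem 11(a), and for $a'=*$ use Theorem 12. Otherwise let $k=\lfloor a'/a\rfloor$, so that $ka\le a'\le(k+1)a-1$. If $b\le k$, use Theorem 5(b). If $b>k$, the upper bound is Theorem 5(a). The lower bound follows from Theorem 14, since $\mathrm{MinLen}$ is unbounded on any infinite set of functions. ∎

**Corollary 17** *If $1\le a<*$, then $\mathbf{Lfex}^a_b\subset\mathbf{Lfex}^a_{b+1}$ for every integer $b\ge1$. If $a\in\{0,*\}$, then $\mathbf{Lfex}^a_1=\mathbf{Lfex}^a_*$.*

PROOF. Let $1\le a<*$. By Theorem 5(b), every class in $\mathbf{Lfex}^a_b$ is in $\mathbf{Mex}^{ab}[j+O(\log j)]$. Theorem 14, with $k=b$, gives a class in $\mathbf{Lfex}^a_{b+1}$ which is not. The second statement follows from Theorems 11(a) and 12. ∎

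## 4 Future Work

Corollary 16 settles the leading term in every case. When $a'<2a$, Theorems 11 and 14 match up to an additive constant. For $k\ge2$ we do not know whether the logarithmic term in Theorem 5(a) is needed. The best coefficient of the logarithm in Theorem 5(b) is also undetermined. A further problem is the cost of reducing the number of final programs from $b$ to some $b'$ with $1<b'<b$. For $1\le a<*$ and an unchanged anomaly bound, Theorems 5(b), 11 and 14 place that factor between $1+1/b'$ and $2$.
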